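# Minimax Estimation of Time Averages of a Low Rank Matrix Valued Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be a function on $[0,1]$ whose values are $m\times m$ Hermitian matrices of rank at most $r$ and whose entries have Hölder smoothness $\beta$. Zhou showed that $n$ noisy entries, sampled at random times, determine $A(t)$ at the rate $(mr/n)^{2\beta/(2\beta+1)}$, up to a logarithm. We find how far this rate improves when the target is the average of $A$ over a time window, which may have full rank. Our bounds match up to a logarithmic factor for all ranks $r\ge2$ and all windows longer than the optimal bandwidth. For the whole interval and bounded rank, the minimax rate is
$$n^{-1}\min\{m^2,\ m+(mn)^{1/(2\beta+2)}\}.$$
Thus the rate of static matrix completion holds until $n\approx m^{2\beta+1}$ and then fails by a polynomial factor. Beyond $n\approx m^{4\beta+3}$, low rank no longer helps. We also give a polynomial time estimator with a slower rate, and prove that estimators of logarithmic degree in the responses can improve on it only by logarithmic factors.

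## 1. Introduction

Consider a function $A$ from $[0,1]$ to the space $\mathbb H_m$ of Hermitian matrices, observed through $n$ i.i.d. triplets with
$$\mathbb E(Y_j\mid\tau_j,X_j)=\langle A(\tau_j),X_j\rangle,\qquad j=1,\dots,n.\tag{1.1}$$
The time $\tau_j$ is uniform, $X_j$ selects a uniformly random entry, and $Y_j$ is bounded. Zhou [22] studied this model when the entries of $A$ lie in a Hölder class $\Sigma(\beta,L)$ and both $A$ and its derivatives have rank at most $r$. For the loss $m^{-2}\|\cdot\|_2^2$, pointwise or integrated, the optimal rate found there is, up to a logarithm,
$$h^{2\beta},\qquad h:=(mr/n)^{1/(2\beta+1)}.\tag{1.2}$$

We ask how much accuracy can be gained by giving up time resolution. For an interval $I\subset[0,1]$ of length $H\ge h$, the target is
$$\bar A=\frac1H\int_I A(t)\,dt .$$
This target is natural in two of the examples of [22].

*Example 1.* In dynamic collaborative filtering, $\bar A$ contains the mean preferences over a period. When the latent factors move, its rank can be much larger than that of any $A(t)$.

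*Example 2.* For $m$ points moving in $\mathbb R^3$, the matrix of squared distances has rank at most five at every instant. The matrix of mean squared distances can have rank $m$.

Put
$$N=nH,\qquad \kappa=H/h,\qquad d=m/r .$$
The average of a scalar regression function is as easy to estimate as a constant. This suggests the static matrix completion rate $mr/N$, which improves (1.2) by the factor $\kappa$. The bounds available for the two methods of [22] are much larger. Averaging local estimators and applying Jensen's inequality gives $\kappa\cdot mr/N$, and a box kernel estimator gives $d\cdot mr/N$.

In Section 3 we construct an estimator whose risk is, up to a logarithm,
$$\psi\cdot\frac{mr}{N},\qquad \psi:=\min\Big\{d,\ 1\vee\Big(\frac{\kappa^{2\beta+1}}{d^{2\beta}}\Big)^{\frac1{2\beta+2}}\Big\}.\tag{1.3}$$
It requires an exhaustive search. In Section 4 we give a spectral estimator whose risk is, up to logarithms,
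$$(\sqrt\kappa\wedge d)\cdot\frac{mr}{N}.\tag{1.4}$$

In Section 5 we prove our main result, a lower bound matching (1.3). Up to logarithms, the full gain $\kappa$ is available exactly when $\kappa\le d^{2\beta/(2\beta+1)}$. The obstruction consists of many short bursts of low rank. Each is too weak to be recovered, but together they average to a matrix of high rank. We also show that discarding the observation times costs a polynomial factor, although $\bar A$ is identifiable without them. In Section 6 we prove a lower bound matching (1.4) for estimators of low degree.

Other work on dynamic matrix completion [5, 21] estimates the matrix at individual times. For a static matrix, rates without logarithms are given in [8, 11]. Work on linear functionals of low rank arrays, such as [2, 20], treats real valued functionals. The closest analogue of our problem that we know is due to Collier and Dalalyan [6]. They estimate the sum of many Gaussian mean vectors, most of which vanish. They too find a term beyond the oracle rate, and a difference between exhaustive search and thresholding. We know of no earlier bounds of the form (1.3) or (1.4).

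## 2. Preliminaries

### 2.1 Notations

We write $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$ for the operator, Frobenius and nuclear norms, and $\langle\cdot,\cdot\rangle$ for the trace inner product. For matrices and for matrix valued functions, put
$$\langle B,B'\rangle_\Pi=m^{-2}\langle B,B'\rangle,\qquad \langle F,G\rangle_I=\frac1H\int_I\langle F(t),G(t)\rangle_\Pi\,dt ,$$
with norms $\|\cdot\|_\Pi$ and $\|\cdot\|_I$. We keep the factor $m^{-2}$ for matrices of smaller size. A bar over a matrix valued function denotes its average over $I$. The positive constants $c,C$ depend only on $\beta$, $L$ and the response bound $a$, and may change from line to line.

### 2.2 Sampling and responses

Let $\mathcal X$ be the orthonormal basis of $\mathbb H_m$ formed by the matrices $e_ke_k^T$ and, for $k<j$,
$$(e_ke_j^T+e_je_k^T)/\sqrt2,\qquad i(e_ke_j^T-e_je_k^T)/\sqrt2 .$$
The variables $X$ and $\tau$ are independent and uniform on $\mathcal X$ and $[0,1]$, and $|Y|\le a$. Hence
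$$\mathbb E\langle B,X\rangle\langle B',X\rangle=\langle B,B'\rangle_\Pi,\qquad \|X\|\le1,\qquad \|\mathbb EX^2\|=1/m .$$

### 2.3 Matrix valued functions and their averages

Let $\ell$ be the largest integer smaller than $\beta$. The class $\Sigma(\beta,L)$ consists of the functions with $|f^{(\ell)}(x)-f^{(\ell)}(y)|\le L|x-y|^{\beta-\ell}$. Let $\mathcal A(r)$ be the class of functions $A$ satisfying the following conditions.

**B1.** For every $E\in\mathcal X$, the coordinate $\langle A(\cdot),E\rangle$ is bounded in modulus by $a$ and belongs to $\Sigma(\beta,L)$.

**B2.** $\operatorname{rank}A(t)\le r$ for every $t$.

In [22] the derivatives of $A$ are also assumed to be bounded and of rank at most $r$. Our upper bounds do not need these assumptions, and all functions used in our lower bounds satisfy them.

Let $\mathcal P(r)$ be the set of laws obeying (1.1) and Section 2.2 with $A\in\mathcal A(r)$. The minimax risk is
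$$\mathcal R=\inf_{\hat S}\sup_{\mathcal P(r)}\mathbb E\|\hat S-\bar A\|_\Pi^2 .$$
Throughout, $2\le r\le m$, $n\ge mr$ and $h\le H\le 1$. We often use the identities
$$NH^{2\beta}=mr\kappa^{2\beta+1},\qquad h^{2\beta}=\kappa\, mr/N.\tag{2.1}$$

**Lemma 1.** *Let $A\in\mathcal A(r)$, and let $P$ be its Lagrange interpolant at $\ell+1$ equally spaced points of an interval $J$. Then $\|A(t)-P(t)\|_2\le Cm|J|^\beta$ on $J$. The values of $P$, its averages, and its coefficients in any polynomial basis have rank at most $(\ell+1)r$.*

*Proof.* Interpolation reproduces Taylor polynomials of degree $\ell$, and its Lebesgue constant depends only on $\ell$. This gives the first claim, coordinate by coordinate. Every matrix in the second claim is a linear combination of $\ell+1$ values of $A$. ∎

From now on, $q=2(\ell+1)r$.

## 3. A Minimum Distance Estimator

Errors made at different times accumulate in the average when they share a common subspace. We therefore test the fit on all subspaces, with a time resolution that depends on the dimension of the subspace. We use truncated means and a minimum distance rule, in the spirit of [4, 12].

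For $R=1,\dots,m$, split $I$ into
$$K_R=\lceil\kappa(m/R)^{1/(2\beta+1)}\rceil$$
equal cells. Let $(f_j)$ list the Legendre polynomials of degree at most $\ell$ on these cells, extended by zero and orthonormal in $L_2(I,dt/H)$. Define
$$\mathcal B_R=\Big\{\sum_jB_jf_j:\ B_j\in\mathbb C^{R\times R},\ \operatorname{rank}B_j\le q,\ \sum_j\|B_j\|_2^2\le m^2\Big\}.$$
For $R<m$, let $\mathcal U_R$ be the operator norm unit ball of $\mathbb C^{m\times R}$, and put $w_R=mR+K_RRr$. Let $\mathcal U_m$ contain only the identity, and put $w_m=K_mmr$.

Let $\mathcal N_R$ be the finite set of test functions
$$F_{U,V,B}(t)=\tfrac12\big(UB(t)V^*+VB(t)^*U^*\big),$$
where $U,V$ range over a smallest $1/8$-net of $(\mathcal U_R,\|\cdot\|)$ and $B$ ranges over a smallest $1/8$-net of $(\mathcal B_R,\|\cdot\|_I)$. Let $\mathcal N_0$ consist of the constant functions $m\,uu^*$, with $u$ in a smallest $1/4$-net of the unit sphere of $\mathbb C^m$, and put $w_0=m$.

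Write $[x]_b$ for the truncation of $x$ to $[-b,b]$. For $F\in\mathcal N_R$, set
$$T_R(F)=\frac1n\sum_{j=1}^n\Big[H^{-1}\mathbf 1_I(\tau_j)Y_j\langle F(\tau_j),X_j\rangle\Big]_{b_R},\qquad b_R=a\sqrt{\frac n{Hw_R}},$$
and define
$$\mathcal D(A')=\max_{0\le R\le m}\ \max_{F\in\mathcal N_R}\sqrt{N/w_R}\;\big|T_R(F)-\langle A',F\rangle_I\big| .$$
Fix a sequence that is $\|\cdot\|_I$-dense in $\mathcal A(r)$. Let $\hat A$ be its first element with $\mathcal D(\hat A)\le\inf_{\mathcal A(r)}\mathcal D+1$. Our estimator $\hat S$ is the average of $\hat A$ over $I$. The next theorem is proved in Section 7.1.

**Theorem 3.1.** *With $\psi$ as in (1.3),*
$$\sup_{\mathcal P(r)}\mathbb E\|\hat S-\bar A\|_\Pi^2\le C\,\frac{mr}N\,\big\{\psi+\log(\kappa\wedge d)\big\}.$$

**Remark 1.** The proof also gives $\mathbb E\|\hat A-A\|_I^2\le Ch^{2\beta}$. So a single estimator attains (1.2) for the function and nearly attains (1.3) for its average. This is a high dimensional form of the plug-in property of Bickel and Ritov [1].

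## 4. A Spectral Estimator

For an interval $J$, let
$$\tilde A_J=\frac{m^2}{n|J|}\sum_{j=1}^n\mathbf 1_J(\tau_j)Y_jX_j,\qquad \varepsilon_J=20\,a\,m\log(2m)\sqrt{\frac m{n|J|}} .$$
The matrix $\tilde A_J$ is the kernel estimator of [22] with a box kernel.

Split $I$ into $\lfloor\kappa\rfloor$ equal cells. On each cell $J$, take a best Frobenius approximation of $\tilde A_J$ of rank at most $q$. Let $S_0$ be the mean of these approximations. We correct it by setting
$$\tilde S=S_0+\operatorname{soft}_{\varepsilon_I}(\tilde A_I-S_0),$$
where $\operatorname{soft}_\varepsilon$ replaces each singular value $\sigma$ by $(\sigma-\varepsilon)_+$, as in [9]. The computation needs $\lfloor\kappa\rfloor+1$ eigendecompositions. The next theorem is proved in Section 7.2.

**Theorem 4.1.**
$$\sup_{\mathcal P(r)}\mathbb E\|\tilde S-\bar A\|_\Pi^2\le C\,\frac{mr}N\,(\sqrt\kappa\wedge d)\log^2(2m).$$

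**Remark 2.** For $I=[0,1]$, this is at most $(mr/n)^{(4\beta+1)/(4\beta+2)}$ up to logarithms.

## 5. Lower Bounds for Time Averages

The lower bounds of [9, 22] use finite families of low rank matrices or functions. Here each hypothesis is a mixture of low rank functions, indexed by a matrix of much higher rank. We bound the divergences of these mixtures by the second moment method [7] and then apply Fano's inequality.

Put
$$\Lambda=r\wedge\log(2m),\qquad \psi_\Lambda=\min\Big\{d,\ 1\vee\Big(\frac{\kappa^{2\beta+1}}{\Lambda d^{2\beta}}\Big)^{\frac1{2\beta+2}}\Big\}.$$
The following theorem is proved in Section 7.4.

**Theorem 5.1.**
$$\mathcal R\ge c\,\frac{mr}N\,\psi_\Lambda .$$

Substituting $H=1$ in Theorems 3.1 and 5.1 gives three regimes.

**Corollary 5.1.** *Let $I=[0,1]$, let $r$ be fixed, and put*
$$\rho_{m,n}=\begin{cases}m/n,& n\le m^{2\beta+1},\\ (mn)^{1/(2\beta+2)}/n,& m^{2\beta+1}\le n\le m^{4\beta+3},\\ m^2/n,& n\ge m^{4\beta+3}.\end{cases}$$
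*With constants that also depend on $r$,*
$$c\,\rho_{m,n}\le\mathcal R\le C\Big(\rho_{m,n}+\frac{m\log m}n\Big).$$
*In particular, $\mathcal R\asymp\rho_{m,n}$ whenever $n\ge m^{2\beta+1}(\log m)^{2\beta+2}$.*

**Remark 3.** The two theorems differ by the additive term $\log(\kappa\wedge d)$ and, for growing rank, by a factor of at most $\Lambda^{1/(2\beta+2)}$. We have not closed these gaps. At $\kappa=1$ the bounds agree and give the rate (1.2).

Call an estimator *time blind* if it depends only on $(\mathbf 1_I(\tau_j),X_j,Y_j)_{j\le n}$. Every static matrix completion method applied to the observations in $I$ is time blind. The next theorem is proved in Section 7.3.

**Theorem 5.2.** *Every time blind estimator has maximal risk over $\mathcal P(r)$ at least*
$$c\,\frac{mr}N\,\big(\kappa^{\frac{2\beta+1}{2\beta+2}}\wedge d\big).$$

## 6. Estimators of Low Degree

An estimator has *degree $D$* if its entries are polynomials of degree at most $D$ in $Y_1,\dots,Y_n$. The coefficients may depend arbitrarily on the design. Such estimators are a standard proxy for efficient algorithms [10, 16]. Lyu and Xia [13] proved a low degree detection bound for a symmetric mixture of two low rank matrices. We hide many components in time, and use their exchangeability to bound the error in their sum. The proof is in Section 7.5.

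**Theorem 6.1.** *For every $D\ge1$ there is a prior on $\mathcal P(r)$ under which every estimator of degree $D$ has Bayes risk at least*
$$\frac c{D\Lambda}\cdot\frac{mr}N\,(\sqrt\kappa\wedge d).$$

**Remark 4.** For polylogarithmic $D$, this matches Theorem 4.1 up to logarithms. For bounded $r$ and $\kappa=m^u$ with $0<u<2$, it then exceeds the minimax risk by a power of $m$. For general polynomial time algorithms, the theorem provides evidence only.

For example, take $I=[0,1]$, $\beta=1$, $r=2$ and $n=m^3$. Up to logarithms, the bounds are as follows.

| Estimator | Risk for $\bar A$ |
|---|---|
| Average of the global estimator of [22] | at most $m^{-4/3}$ |
| Any time blind estimator | at least $m^{-3/2}$ |
| Spectral estimator $\tilde S$ | at most $m^{-5/3}$ |
| Any estimator of polylogarithmic degree | at least $m^{-5/3}$ |
| Minimax estimator | $m^{-2}$ |

## 7. Proofs

### 7.1 Proof of Theorem 3.1

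*Step 1: size of the nets.* The unit ball of a real normed space of dimension $k$ has a $\delta$-net of size at most $(3/\delta)^k$ for $\delta\le 1$. We cover low rank matrices by factoring them, as in [3]. The coefficients of an element of $\mathcal B_R$ can be written as
$$B_j=m\,x_jG_jG_j',\qquad \sum_jx_j^2\le1,\quad \|G_j\|\le1,\quad\|G'_j\|_2\le1,$$
with $G_j\in\mathbb C^{R\times q}$ and $G_j'\in\mathbb C^{q\times R}$. Taking $1/24$-nets for $x$ and for each factor gives a $1/8$-net of $\mathcal B_R$ of size at most $e^{CK_RRr}$. Therefore $\log|\mathcal N_R|\le Cw_R$ for $0\le R\le m$.

*Step 2: deviations.* Every test function satisfies $\|F\|_I\le1$. So the variable
$$Z=H^{-1}\mathbf 1_I(\tau)Y\langle F(\tau),X\rangle$$
has mean $\langle A,F\rangle_I$ and second moment at most $a^2/H$. Truncation changes its mean by at most $a^2/(Hb_R)=a\sqrt{w_R/N}$. Bernstein's inequality gives, for $x\ge1$,
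$$\mathbb P\Big\{|T_R(F)-\langle A,F\rangle_I|>4ax\sqrt{w_R/N}\Big\}\le2e^{-xw_R}.$$
Since $w_R\ge m$, a union bound and integration of the tail give $\mathbb E\mathcal D(A)^2\le C$.

Put $\Delta=\hat A-A$ and $\zeta=2\mathcal D(A)+1$. Then $\mathbb E\zeta^2\le C$ and
$$|\langle\Delta,F\rangle_I|\le\zeta\sqrt{w_R/N},\qquad F\in\mathcal N_R.\tag{7.1}$$

*Step 3: the error on a subspace.* The map $(U,V,B)\mapsto\langle\Delta,F_{U,V,B}\rangle_I$ is trilinear over $\mathbb R$. Let $M$ be the supremum of its modulus on $\mathcal U_R\times\mathcal U_R\times\mathcal B_R$.

If $B,B'\in\mathcal B_R$ are $1/8$-close, then $B-B'$ is a sum of two elements of $\frac18\mathcal B_R$. To see this, split the singular value decomposition of each coefficient. Moving the three arguments to their nets therefore changes the value by at most $(\frac18+\frac18+\frac28)M$. By (7.1), $M\le2\zeta\sqrt{w_R/N}$.

Let $P$ be the piecewise interpolant of $\Delta$ on the $K_R$ cells. By Lemma 1, its coefficients have rank at most $q$. By Lemma 1 and (2.1),
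$$\|\Delta-P\|_I^2\le C(H/K_R)^{2\beta}\le CK_RRr/N .$$
Let $U\in\mathcal U_R$ have orthonormal columns. If $U^*PU\ne0$, take $B=U^*PU/\|U^*PU\|_I\in\mathcal B_R$. Then
$$\|U^*PU\|_I=\langle P,F_{U,U,B}\rangle_I\le M+\|\Delta-P\|_I .$$
Consequently,
$$\|U^*\Delta U\|_I^2\le C\zeta^2w_R/N.\tag{7.2}$$
For $R=m$ this reads $\|\Delta\|_I^2\le C\zeta^2\kappa mr/N$. Since $\|U^*\Delta U\|_I\le\|\Delta\|_I$, the bound (7.2) holds with $w_R\wedge w_m$ in place of $w_R$, for every $m\times R$ isometry $U$.

*Step 4: the spectrum of the averaged error.* Let $\lambda_1\ge\lambda_2\ge\cdots$ be the positive eigenvalues of $\bar\Delta/m$. Let $U$ contain the first $R$ eigenvectors. As $\operatorname{rank}\Delta(t)\le2r$,
$$R\lambda_R\le\frac1{mH}\int_I\operatorname{tr}(U^*\Delta(t)U)\,dt\le\sqrt{2r}\,\|U^*\Delta U\|_I .$$
Also, (7.1) for $\mathcal N_0$ gives $\|\bar\Delta/m\|\le2\zeta\sqrt{m/N}$.

Write $x=R/r$, $\gamma=2\beta/(2\beta+1)$ and $\psi_0=(\kappa^{2\beta+1}d^{-2\beta})^{1/(2\beta+2)}$. Then $\kappa d^{-\gamma}=\psi_0^{2-\gamma}$, and the bounds above give
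$$\begin{aligned}\lambda_R^2&\le C\zeta^2\frac mN\min\Big\{1,\ \frac1x+\Big(\frac{\psi_0}x\Big)^{2-\gamma},\ \frac\kappa{x^2}\Big\}\\
&\le C\zeta^2\frac mN\Big[\min\Big\{1,\frac1x,\frac\kappa{x^2}\Big\}+\min\Big\{1,\Big(\frac{\psi_0}x\Big)^{2-\gamma}\Big\}\Big].\end{aligned}$$
The bracket is nonincreasing in $x$, so its sum over $R\le m$ is at most $r$ times its integral over $(0,d)$. That integral is at most
$$2+\log(\kappa\wedge d)+\min\{d,(2\beta+2)\psi_0\}.$$
The same argument applies to the negative eigenvalues. Taking expectations completes the proof. ∎

### 7.2 Proof of Theorem 4.1

Let $\bar A_J=\mathbb E\tilde A_J$ be the average of $A$ over $J$, and put $e_J=\|\tilde A_J-\bar A_J\|$.

We use the matrix Bernstein inequality [17]. For independent centered $Z_j\in\mathbb H_m$ with $\|Z_j\|\le b$ and $\|\sum\mathbb EZ_j^2\|\le v$, it gives
$$\mathbb P\Big\{\Big\|\sum Z_j\Big\|>\sqrt{2vx}+bx\Big\}\le2me^{-x}.$$
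Here $b=2am^2/(n|J|)$ and $v=a^2m^3/(n|J|)$. If $|J|\ge h$, then $n|J|\ge m$, and so
$$\mathbb P\{e_J>y\varepsilon_J\}\le(2m)^{1-5y}\quad(y\ge1),\qquad \mathbb Ee_J^4\le C\varepsilon_J^4.\tag{7.3}$$

Fix a cell $J$, so that $h\le|J|\le2h$. Let $P_J$ be the average over $J$ of the interpolant $P$ of Lemma 1. Since $A(t)-P(t)$ has rank at most $(\ell+2)r$,
$$\|\bar A_J-P_J\|_2\le Cmh^\beta,\qquad\|\bar A_J-P_J\|_1\le C\sqrt r\,mh^\beta .$$
Write the best rank $q$ approximation of $\tilde A_J$ as $P_J+G$. Then $\operatorname{rank}G\le2q$, and optimality gives
$$\|G\|_2^2\le2\langle\tilde A_J-P_J,G\rangle\le2\big(\sqrt{2q}\,e_J+Cmh^\beta\big)\|G\|_2 .$$
Hence $\|G\|_1\le C(re_J+\sqrt r\,mh^\beta)$. We have $\varepsilon_J\le Cmh^\beta r^{-1/2}\log(2m)$, so averaging over the cells gives
$$\mathbb E\|S_0-\bar A\|_1\le C\sqrt r\,mh^\beta\log(2m).\tag{7.4}$$

By construction, $\|\tilde S-\bar A\|\le\varepsilon_I+e_I$. Thus $\mathbb E\|\tilde S-\bar A\|_2^2\le Cm\varepsilon_I^2$, which is the claimed bound with the factor $d$.

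On the event $e_I\le\varepsilon_I$, Weyl's inequality for singular values gives $\|\tilde S-S_0\|_1\le\|\bar A-S_0\|_1$. On this event,
$$\|\tilde S-\bar A\|_2^2\le\|\tilde S-\bar A\|\,\|\tilde S-\bar A\|_1\le4\varepsilon_I\|S_0-\bar A\|_1 .$$
By (7.3), the complementary event contributes at most $4m\,\mathbb E[e_I^2\mathbf 1\{e_I>\varepsilon_I\}]\le C\varepsilon_I^2$ to the expectation. Now (7.4) and (2.1) give the bound with the factor $\sqrt\kappa$. ∎

### 7.3 Proof of Theorem 5.2

We first describe a construction used in all three lower bounds.

Fix a nonzero $C^\infty$ function $0\le\phi\le1$ with compact support in $(0,1)$, and put $\phi_*=\int\phi$. Split $I$ into $K$ equal cells, and let $\phi_k$ be $\phi$ rescaled to the $k$-th cell. Consider
$$A(t)=\sum_{k=1}^K\phi_k(t)M_k,\qquad \operatorname{rank}M_k\le r,\qquad\max_{i,j}|(M_k)_{ij}|\le c_0(H/K)^\beta.\tag{7.5}$$
With $\eta=H/K$, the $\ell$-th derivative of each coordinate has increments at most
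$$Cc_0\eta^{\beta-\ell}\min\{1,|x-y|/\eta\}\le Cc_0|x-y|^{\beta-\ell}.$$
For small $c_0$, every such function therefore belongs to $\mathcal A(r)$ and has coordinates bounded by $a/2$. Its derivatives up to order $\ell$ are bounded and have rank at most $r$.

We take $Y\in\{-a,a\}$. Then $A$ determines the law $\mathbb P_A$ of the sample, and
$$\mathrm{KL}(\mathbb P_A,\mathbb P_{A'})\le CN\|A-A'\|_I^2.\tag{7.6}$$

Put $p=\lfloor m/2\rfloor$ and $s=\lfloor r/2\rfloor$. Given $W\in\mathbb R^{R\times p}$ with $R\le p$, repeat each row $\lfloor p/R\rfloor$ times and add zero rows to obtain a $p\times p$ matrix $W^\sharp$. Set
$$\iota(W)=\begin{pmatrix}0&W^\sharp\\ (W^\sharp)^T&0\end{pmatrix},$$
adding a zero row and column if $m$ is odd. Then $\operatorname{rank}\iota(W)=2\operatorname{rank}W$, and
$$\langle\iota(W),\iota(W')\rangle_\Pi=\nu\,\frac{\langle W,W'\rangle}{Rp},\qquad \nu=\frac{2\lfloor p/R\rfloor Rp}{m^2}\in\Big[\frac19,\frac12\Big].\tag{7.7}$$

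We now prove the theorem. Let $K$ be a power of two with
$$K\le (p/s)\wedge\kappa^{(2\beta+1)/(2\beta+2)} ,$$
and let $x_1,\dots,x_K$ be the columns of a Hadamard matrix of order $K$. For sign matrices $V_1,\dots,V_K\in\{\pm1\}^{s\times p}$, put
$$M_k=\alpha\,\iota(x_k\otimes V_k),\qquad\alpha^2=cK^2sp/N ,$$
where $\otimes$ is the Kronecker product. By (2.1), condition (7.5) holds for small $c$.

The $x_k$ are orthogonal. So $\|\bar A-\bar A'\|_\Pi^2$ equals the Hamming distance between the two arrays of $Ksp$ signs, multiplied by
$$\frac{4\nu\phi_*^2\alpha^2}{K^2sp}=\frac{4\nu\phi_*^2c}N .$$
The law of the time blind data depends only on $\bar A$. The divergence between two such laws is at most $CN\|\bar A-\bar A'\|_\Pi^2$, which is at most $1$ for neighbouring arrays when $c$ is small. Assouad's lemma [18, Theorem 2.12] bounds the risk below by a constant times $Ksp/N$. Taking the largest admissible $K$ proves the theorem. ∎

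When $K=1$, we have $\|A-A'\|_I\le C\|\bar A-\bar A'\|_\Pi$. By (7.6), the same argument then applies to all estimators and gives
$$\mathcal R\ge c\,mr/N.\tag{7.8}$$

### 7.4 Proof of Theorem 5.1

Let $C_0$ be a numerical constant such that, for all $R\le p$, at least half of the matrices $V\in\{\pm1\}^{R\times p}$ satisfy $\|V\|\le C_0\sqrt p$. Such a constant exists by [19, Theorem 4.4.5].

The key lemma, proved in the Appendix, represents such a matrix approximately as the mean of a widely spread random matrix of rank $s$. Put
$$\mu=e^{-1}\sinh(R^{-1/2}),\qquad\text{so that}\qquad \frac1{3\sqrt R}\le\mu\le\frac1{\sqrt R}.$$

**Lemma 2.** *There are numerical constants $c_1,C_1,R_0>0$ with the following property. Suppose $s\vee R_0\le R\le p$, $V\in\{\pm1\}^{R\times p}$ and $\|V\|\le C_0\sqrt p$. Then there is a random matrix $W\in\mathbb R^{R\times p}$ such that:*

1. *$\operatorname{rank}W\le s$ and $|W_{ij}|\le s\wedge4\sqrt{s\log p}$ for all $i,j$;*
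2. *$|\mathbb EW_{ij}-s\mu V_{ij}|\le s\mu/10$ and $\mathbb EW_{ij}^2\le2s$ for all $i,j$;*
3. *$\mathbb E\exp(\theta\langle W,W'\rangle)\le\exp(C_1s^2)$ for $0\le\theta\le c_1/p$, where $W'$ is an independent copy of $W$.*

By (7.8), we may assume that $\psi_\Lambda$ exceeds a large numerical constant. Then $d$ and $p/s$ are also large, and
$$\Lambda d^{2\beta}\psi_\Lambda^{2\beta+2}\le\kappa^{2\beta+1}.\tag{7.9}$$
With a small constant $c_2$, choose
$$R=\lfloor r\psi_\Lambda/3\rfloor,\qquad K=\Big\lfloor\frac{pR}{80C_1s^2}\Big\rfloor,\qquad\alpha^2=c_2\frac{KR}N .$$
These choices satisfy
$$s\vee R_0\le R\le p,\qquad K\ge900R/s,\qquad R\asymp r\psi_\Lambda,\qquad K\asymp d\psi_\Lambda .$$

*The hypotheses.* By Hoeffding's inequality, a Hamming ball of radius $Rp/4$ contains at most a fraction $e^{-Rp/8}$ of all sign matrices. A greedy choice therefore gives a set $\mathcal V$ of sign matrices with
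$$\|V\|\le C_0\sqrt p,\qquad\|V-V'\|_2^2\ge Rp\quad(V\ne V'),\qquad\log|\mathcal V|\ge Rp/10 .$$
For $V\in\mathcal V$, draw $W_1,\dots,W_K$ independently as in Lemma 2. Let $\pi_V$ be the law of
$$A=\alpha\sum_k\phi_k\,\iota(W_k).$$
The squared entries of $\alpha\iota(W_k)$ are at most $16\alpha^2r\Lambda$. By (2.1) and (7.9),
$$\frac{\alpha^2r\Lambda}{(H/K)^{2\beta}}=\frac{c_2\Lambda RK^{2\beta+1}}{m\kappa^{2\beta+1}}\le Cc_2\frac{\Lambda d^{2\beta}\psi_\Lambda^{2\beta+2}}{\kappa^{2\beta+1}}\le Cc_2 .$$
So (7.5) holds when $c_2$ is small.

*Divergences.* Let $\mathbb Q_V=\int\mathbb P_A\,d\pi_V$. The likelihood ratio $d\mathbb P_A/d\mathbb P_0$ is
$$\prod_j\big(1+a^{-2}Y_j\langle A(\tau_j),X_j\rangle\big).$$
For independent $A,A'\sim\pi_V$, it follows that
$$1+\chi^2(\mathbb Q_V,\mathbb P_0)=\mathbb E\big(1+a^{-2}H\langle A,A'\rangle_I\big)^n\le\mathbb E\exp\Big(\theta\sum_k\langle W_k,W_k'\rangle\Big).$$
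By (7.7),
$$\theta=\frac{N\alpha^2\nu\int\phi^2}{a^2KRp}\le\frac{c_2}{a^2p}.$$
For small $c_2$, part 3 of Lemma 2 applies and gives
$$\mathrm{KL}(\mathbb Q_V,\mathbb P_0)\le\log(1+\chi^2)\le KC_1s^2\le\tfrac18\log|\mathcal V| .$$
Let $V$ be uniform on $\mathcal V$. By Fano's inequality, every rule for identifying $V$ errs with probability at least $1-\frac18-\frac{\log2}{\log|\mathcal V|}\ge\frac34$.

*Separation.* Put
$$S_V=\alpha\phi_*s\mu\,\iota(V),\qquad\delta=\tfrac14\alpha\phi_*s\mu\sqrt\nu .$$
The matrices $S_V$ are $4\delta$-separated in $\|\cdot\|_\Pi$. Under $\pi_V$ we have $\bar A=\alpha\phi_*\,\iota(K^{-1}\sum_kW_k)$. Part 2 of Lemma 2 and the bound $K\ge900R/s$ give
$$\mathbb E\|\bar A-S_V\|_\Pi^2\le\alpha^2\phi_*^2\nu\Big(\frac{s^2\mu^2}{100}+\frac{2s}K\Big)\le16\delta^2\Big(\frac1{100}+\frac1{50}\Big)\le\frac{\delta^2}2 .$$
Hence $\|\bar A-S_V\|_\Pi\le\delta$ with probability at least $1/2$.

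Given an estimator $\hat S$, apply Fano's bound to the rule that chooses the nearest $S_V$. It shows that $\|\hat S-S_V\|_\Pi\ge2\delta$ with probability at least $3/4$. Both events occur together with probability at least $1/4$, and then $\|\hat S-\bar A\|_\Pi\ge\delta$. Therefore
$$\mathcal R\ge\frac{\delta^2}4\ge c\,\frac{\alpha^2s^2}R\ge c\,\frac{Ks^2}N\ge c\,\frac{mr}N\psi_\Lambda .\qquad∎$$

### 7.5 Proof of Theorem 6.1

*Step 1: the prior.* With a small constant $c_3$, put
$$Q=\lfloor\sqrt\kappa\wedge d\rfloor,\qquad K=Q^2,\qquad\alpha^2=\frac{c_3mK}{ND\Lambda}.$$
For $1\le e\le s$ and $1\le l\le Q$, let $M_{e,l}=\iota(u_{e,l}v_{e,l}^T)$, where the vectors are independent and uniform on $\{\pm1\}^p$. Put $M_{e,0}=0$. Independently, draw i.i.d. labels $z_{e,k}$ that equal $0$ with probability $1/2$ and each of $1,\dots,Q$ with probability $1/(2Q)$. Set
$$A=\alpha\sum_{k=1}^K\phi_k\sum_{e=1}^sM_{e,z_{e,k}}.$$

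Write $A=A_0+A_1$, where $A_1$ collects the terms with $e=1$ and $z_{1,k}=1$. Let $n_1$ be the number of these terms. Put
$$S=\bar A_1=\alpha\phi_*\frac{n_1}KM_{1,1},\qquad b^2=\mathbb E\|S\|_\Pi^2 .$$
We have $\mathbb En_1=Q/2$, and the matrices $M_{e,l}$ are independent and centered. Hence
$$b^2\ge c\alpha^2/Q^2,\qquad\|S\|_\Pi\le\alpha,\qquad\mathbb E\|\bar A\|_\Pi^2=sQb^2.\tag{7.10}$$

Let $\vartheta=s\wedge C_2\sqrt{s\log(2m)}$. Let $G_0$ be the event that all coefficients of the $\phi_k$ in $A_0$ have entries bounded by $\alpha\vartheta$. Let $G\supset G_0$ be the corresponding event for $A$, with the bound $\alpha(\vartheta+1)$.

Given the labels, each entry is $\alpha$ times a sum of at most $s$ independent signs. There are at most $m^4$ entries in total. For large $C_2$, Hoeffding's inequality and (7.10) give $\mathbb P(G_0)\ge1/2$ and
$$\mathbb E\big[\mathbf 1_{G_0^c}\|S\|_\Pi^2\big]\le b^2/(2m).\tag{7.11}$$

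Since $K\le\kappa$,
$$\alpha^2(\vartheta+1)^2\le Cc_3h^{2\beta}\le Cc_3(H/K)^{2\beta}.$$
So for small $c_3$, the function $A$ satisfies (7.5) on $G$, and $A_0$ satisfies it on $G_0$. Our prior is the equal mixture of the law of $A$ given $G$ and the law of $A_0$ given $G_0$.

Let $\hat S$ have degree $D$ and Bayes risk $\rho<\infty$. Its risk under each of the two components is at most $2\rho$.

*Step 2: reduction to one component.* On $G$, draw the data from $\mathbb P_A$. Permuting the indices $e$, or the nonzero labels for a given $e$, preserves the law of the construction and leaves $A$ and $G$ unchanged. Thus
$$sQ\,\mathbb E\big[\mathbf 1_G\langle\bar A-\hat S,S\rangle_\Pi\big]=\mathbb E\big[\mathbf 1_G\langle\bar A-\hat S,\bar A\rangle_\Pi\big]\le b\sqrt{2\rho\,sQ}.$$
Put $\Gamma=\mathbb E[\mathbf 1_{G_0}\langle\hat S-\bar A_0,S\rangle_\Pi]$. Split the left side over $G_0$ and $G\setminus G_0$. By (7.11) and the Cauchy–Schwarz inequality,
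$$\frac{b^2}2\le b\sqrt{\frac{2\rho}{sQ}}+b\sqrt{\frac\rho m}+\Gamma.\tag{7.12}$$

*Step 3: the bound on $\Gamma$.* Let $\mathcal F$ be generated by all matrices $M_{e,l}$ except $M_{1,1}$, by the labels with $e\ge2$, and by the variables $z_{1,k}\mathbf 1\{z_{1,k}\ge2\}$. It determines $A_0$ and $G_0$. Given $\mathcal F$, the indicators $\mathbf 1\{z_{1,k}=1\}$ are independent, with means $0$ or $1/(Q+1)$. They are also independent of $M_{1,1}$, which keeps its original law.

On $G_0$, define
$$\sigma_j^2=a^2-\langle A_0(\tau_j),X_j\rangle^2,\qquad \chi_j=\frac{Y_j-\langle A_0(\tau_j),X_j\rangle}{\sigma_j},\qquad\eta_j=\frac{\langle A_1(\tau_j),X_j\rangle}{\sigma_j}.$$
Note that $\sigma_j^2\ge3a^2/4$. Given $\mathcal F$ and the design, the products $\chi_T=\prod_{j\in T}\chi_j$ are orthonormal under $\mathbb P_{A_0}$. Since $\hat S$ has degree $D$,
$$\hat S-\bar A_0=\sum_{|T|\le D}F_T\chi_T,\qquad\mathbb E\Big[\mathbf 1_{G_0}\sum_T\|F_T\|_\Pi^2\Big]\le2\rho ,$$
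where $F_T$ depends only on $\mathcal F$ and the design.

Under $\mathbb P_A$, the conditional mean of $\chi_T$ is $\prod_{j\in T}\eta_j$. Let primes refer to a copy of $(M_{1,1},(z_{1,k})_k)$ that is conditionally independent given $\mathcal F$. The Cauchy–Schwarz inequality, followed by integration over the design, gives
$$\Gamma^2\le2\rho\ \mathbb E\Big[\mathbf 1_{G_0}\langle S,S'\rangle_\Pi\sum_{i=0}^D\binom ni\omega^i\Big],\qquad\omega=\mathbb E_{\tau_1,X_1}[\eta_1\eta_1'].\tag{7.13}$$

In the rest of this step, $L_k$ norms are conditional on $\mathcal F$. Let $n_\cap$ count the cells with $z_{1,k}=z_{1,k}'=1$. It is stochastically dominated by $\mathrm{Bin}(Q^2,Q^{-2})$, so $\|n_\cap\|_{L_k}\le Ck$. Writing $M_{1,1}=\iota(uv^T)$, we have
$$\omega=\sum_{i,j\le p}\omega_{ij}(u_iu_i')(v_jv_j'),\qquad0\le\omega_{ij}\le\frac{C\alpha^2Hn_\cap}{Km^2}.$$
The coefficients $\omega_{ij}$ do not depend on $u,v,u',v'$.

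Bonami's inequality [14, Theorem 9.21] states that $\|f\|_{L_k}\le(k-1)\|f\|_{L_2}$ for $k\ge2$ and any quadratic polynomial $f$ in independent signs. Applying it given the labels yields
$$\|n\omega\|_{L_k}\le Ck^2\frac{N\alpha^2}{Km}\le\frac{Cc_3k^2}D .$$
Since $i!\ge(i/e)^i$, for small $c_3$ we get
$$\Big\|\sum_{i=0}^D\binom ni\omega^i\Big\|_{L_2}\le1+\sum_{i=1}^D\frac{(4Cc_3i^2/D)^i}{i!}\le2 .$$
Moreover, $\mathbb E[n_1^2\mid\mathcal F]\le2Q^2$. By (7.7) and (7.10),
$$\big\|\langle S,S'\rangle_\Pi\big\|_{L_2}\le\frac{C\alpha^2}{Q^2p}\le\frac{Cb^2}m .$$
Thus (7.13) gives $|\Gamma|\le Cb\sqrt{\rho/m}$.

Finally, $sQ\le m$, so (7.12) implies
$$\rho\ge c\,sQ\,b^2\ge\frac{c\,mrQ}{ND\Lambda}.\qquad∎$$

## Appendix: Proof of Lemma 2

All constants in this appendix are numerical, and $|\cdot|$ is the Euclidean norm. We use two facts about a standard Gaussian vector $g$.

First, Gaussian concentration states that a $\sigma$-Lipschitz function $f$ satisfies $\mathbb Ee^{f(g)-\mathbb Ef(g)}\le e^{\sigma^2/2}$. Consequently, $\mathbb P\{f(g)>\mathbb Ef(g)+\sigma t\}\le e^{-t^2/2}$.

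Second, the Maurey–Pisier inequality [15, Theorem 2.2] gives, for smooth Lipschitz $f$,
$$\mathbb Ee^{f(g)-\mathbb Ef(g)}\le\mathbb E\exp\big(\pi^2|\nabla f(g)|^2/8\big).\tag{A.1}$$

*Construction.* Let $g_1,\dots,g_s$ be independent standard Gaussian vectors in $\mathbb R^R$. With the sine applied to each coordinate, put
$$u(g)=\sin g,\qquad z(g)=\sin\big(V^Tg/\sqrt R\big),\qquad W^\circ=\sum_{l=1}^su(g_l)z(g_l)^T .$$
The vectors $u(g)$ and $z(g)$ are centered. The maps $u$ and $z$ are Lipschitz, with constants $1$ and $\sigma=C_0\sqrt{p/R}$.

For standard normal variables $\xi,\xi'$ with correlation $t$,
$$\mathbb E\sin\xi\sin\xi'=\tfrac12\big(\mathbb E\cos(\xi-\xi')-\mathbb E\cos(\xi+\xi')\big)=e^{-1}\sinh t .$$
Hence $\mathbb EW^\circ=s\mu V$. Each entry of $W^\circ$ is a sum of $s$ independent terms in $[-1,1]$, and $s\mu\le\sqrt s$. So $|W^\circ_{ij}|\le s$ and $\mathbb E(W^\circ_{ij})^2\le2s$. By Hoeffding's inequality,
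$$\max_{i,j}|W_{ij}^\circ|\le4\sqrt{s\log p}\tag{A.2}$$
with probability at least $1-2Rp\cdot p^{-4}\ge1-2R^{-2}$.

Write $W^\circ=UZ^T$, where $U$ and $Z$ have columns $u(g_l)$ and $z(g_l)$. For a unit vector $x\in\mathbb R^s$, the norm $|Zx|$ is a $\sigma$-Lipschitz function of $(g_1,\dots,g_s)$, and $\mathbb E|Zx|^2\le p$. Apply Gaussian concentration with $t=3\sqrt R$ on a $1/2$-net of the sphere of size at most $5^s$. This gives
$$\|Z\|\le2(1+3C_0)\sqrt p$$
with probability at least $1-e^{-2R}$. The same argument gives $\|U\|\le8\sqrt R$. Thus, with probability at least $1-2e^{-2R}$,
$$\|W^\circ\|\le C_3\sqrt{Rp},\qquad C_3=16(1+3C_0).\tag{A.3}$$

Define $W=W^\circ$ when (A.2) and (A.3) both hold, and $W=0$ otherwise.

*Parts 1 and 2.* Part 1 and the second moment bound are immediate. The discarded event has probability at most $4R^{-2}$. By the Cauchy–Schwarz inequality,
$$|\mathbb EW_{ij}-s\mu V_{ij}|\le2\sqrt{2s}/R\le s\mu/10$$
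for $R\ge R_0:=8100$.

*Part 3.* Fix a matrix $B$ with $\operatorname{rank}B\le s$ and $\|B\|\le C_3\sqrt{Rp}$. Every value of $W'$ has these properties. Put $f(g)=u(g)^TBz(g)$. Then
$$|\mathbb Ef|=\mu|\langle V,B\rangle|\le\mu s\|V\|\|B\|\le Csp,\qquad|\nabla f|^2\le2|Bz|^2+2\sigma^2|B^Tu|^2 .$$

Let $\xi$ be an independent standard Gaussian vector in $\mathbb R^R$. If $t\geq0$ and $t\sigma^2\|B\|^2\le1/4$, Gaussian concentration gives
$$\mathbb Ee^{t|Bz|^2}=\mathbb Ee^{\sqrt{2t}\,\langle B^T\xi,z\rangle}\le\mathbb Ee^{t\sigma^2|B^T\xi|^2}\le e^{2t\sigma^2\|B\|_2^2}\le e^{s/2}.$$
In the same way, $\mathbb Ee^{t\sigma^2|B^Tu|^2}\le e^{s/2}$.

Since $\sigma^2\|B\|^2\le Cp^2$, we may take $t=\pi^2\theta^2/2$ whenever $0\le\theta\le c_1/p$ and $c_1$ is small. Apply (A.1) to $\theta f$, and then the Cauchy–Schwarz inequality. This gives
$$\mathbb Ee^{\theta f}\le e^{\theta\mathbb Ef+s/2}\le e^{Cs}.$$
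The $g_l$ are independent, so
$$\mathbb Ee^{\theta\langle W,B\rangle}\le1+\mathbb Ee^{\theta\langle W^\circ,B\rangle}\le1+e^{Cs^2}\le e^{C_1s^2}.$$
Taking $B=W'$ and integrating proves part 3. ∎
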